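\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\T{\mathcal{T}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\g{{\bf g}}
\def\cc{{\bf c}}
\def\uu{{\bf u}}

\title{\bf Norms of a Third Order Tensor and Its Contraction: A Proof from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\A$ be a real $d_1\times d_2\times d_3$ tensor, and let $\T$ be obtained by contracting two copies of $\A$ along the last index. Qi and Hu proved that the nonzero singular values of $\A$ are the square roots of the nonzero M-eigenvalues of $\T$, that $\|\A\|^2=\|\T\|$, and that $\|\A\|_*^2\ge\|\T\|_*\ge\|\A\|_*^2/d_3$. We prove all of this from the definitions, with linear algebra and the Cauchy--Schwarz inequality. Lagrange multipliers, the general theory of M-eigenvalues and the duality of the two norms are not used. The main new step turns any rank-one decomposition of $\T$ into a rank-one decomposition of $\A$. It makes the nuclear norm theorem independent of the spectral norm theorem.

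\medskip
\noindent{\bf Key words.} Third order tensor, contraction, M-eigenvalue, spectral norm, nuclear norm.
\end{abstract}

\section{Introduction}

Nuclear norm minimization is one of the basic methods for completing a partially observed tensor \cite{YZ16}. From order three on, computing either this norm or the spectral norm is NP-hard \cite{FL17}, so relations between the norms of different tensors are of interest. All tensors below are real.

The singular values of a matrix can be read from its Gram matrix. Qi and Hu \cite{QH19} found the counterpart of this fact for a third order tensor $\A$, with the Gram matrix replaced by a fourth order tensor $\T$, the contraction of $\A$ with itself. Their main result has two parts. Theorem 2.6 of \cite{QH19} matches the singular values of $\A$ with the M-eigenvalues of $\T$, and so determines $\|\A\|$. Theorem 3.3 of \cite{QH19} bounds $\|\T\|_*$ on both sides in terms of $\|\A\|_*^2$. The journal version is \cite{QHX22}; our numbering and comparisons refer to \cite{QH19}.

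The proofs in \cite{QH19} form a chain. Optimality conditions give a general theorem on M-eigenvalues, Theorem 2.5 there. This theorem, a computation in coordinates, and the quoted fact that the spectral norm is the largest singular value give Theorem 2.6. For the lower bound on $\|\T\|_*$, the duality theorem for the two norms supplies an auxiliary tensor $\B$. Theorems 2.5 and 2.6 are applied to $\B$, and the contraction of $\B$ is then paired with $\T$. We know of no other proof of this bound in the literature. Our purpose is to replace the chain by two short independent arguments, neither of which needs a preliminary theorem.

In Section 2, we treat singular values and the spectral norm. The change of variable is the one of Qi and Hu, and the device of maximizing over one vector first is older; see \cite[Theorem 1]{JHK08}. The saving is that one identity, (\ref{mu}), both normalizes the third singular vector and bounds all M-eigenvalues. The equality case of the Cauchy--Schwarz inequality, used as in the higher order power method \cite{DDV00}, then replaces Theorem 2.5 of \cite{QH19} and the quoted fact.

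In Section 3, we treat the nuclear norm, where the main simplification lies. The upper bound on $\|\T\|_*$ comes from a one-line expansion, which we keep from \cite{QH19}; it was extended to general contractions in \cite[Theorem 2.1]{QHZC19}. For the lower bound we give a different argument: the rank-one matrices that occur in a decomposition of $\T$ already suffice to decompose $\A$, with small coefficients. The passage from an inequality to a factorization is the idea of Douglas's lemma \cite{Do66}, and the case we need is proved in two sentences.

Section 4 contains closing remarks.

\section{Spectral Norm}

Let $d_1,d_2,d_3$ be positive integers, in any order of size. For two vectors, matrices or tensors of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the products of corresponding entries, and $|\cdot|$ is the associated Euclidean norm. The indices $i,p$ run from $1$ to $d_1$, the indices $j,q$ from $1$ to $d_2$, and the indices $k,l$ from $1$ to $d_3$.

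Fix $\A=(a_{ijk})\in\R^{d_1\times d_2\times d_3}$. Its slices are the $d_1\times d_2$ matrices $A_k=(a_{ijk})_{i,j}$. Its contraction on the third index is $\T=(t_{ijpq})$, where
\begin{equation}\label{T}
t_{ijpq}=\sum_k a_{ijk}a_{pqk},\qquad\text{that is,}\qquad \T=\sum_k A_k\otimes A_k .
\end{equation}

Singular values of tensors go back to \cite{Lim05}, and M-eigenvalues to \cite{QDH09}.

\begin{definition}
Let $\x\in\R^{d_1}$, $\y\in\R^{d_2}$, $\z\in\R^{d_3}$ be unit vectors. They are singular vectors of $\A$, with singular value $\lambda\in\R$, if for all values of the free indices
\begin{equation}\label{sv}
\sum_{j,k}a_{ijk}y_jz_k=\lambda x_i,\qquad
\sum_{i,k}a_{ijk}x_iz_k=\lambda y_j,\qquad
\sum_{i,j}a_{ijk}x_iy_j=\lambda z_k .
\end{equation}
The unit vectors $\x,\y$ are M-eigenvectors of $\T$, with M-eigenvalue $\mu\in\R$, if
\begin{equation}\label{me}
\sum_{j,p,q}t_{ijpq}y_jx_py_q=\mu x_i,\qquad
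\sum_{i,p,q}t_{ijpq}x_ix_py_q=\mu y_j .
\end{equation}
\end{definition}

\begin{definition}
The spectral norms of $\A$ and $\T$ are
$$\|\A\|=\max\,\langle\A,\x\otimes\y\otimes\z\rangle,\qquad
\|\T\|=\max\,|\langle\T,\x\otimes\y\otimes\x\otimes\y\rangle| ,$$
where $\x,\y,\z$ range over unit vectors. Both maxima exist by compactness.
\end{definition}

The first part of the result is the following.

\begin{theorem}[Qi and Hu]\label{spec}
{\rm (a)} Let $\lambda\ne0$ be real, and let $\x,\y$ be unit vectors. Then $\lambda$ is a singular value of $\A$ with singular vectors $\x,\y$ and some $\z$ if and only if $\lambda^2$ is an M-eigenvalue of $\T$ with M-eigenvectors $\x,\y$.

{\rm (b)} The tensor $\T$ has a largest M-eigenvalue, and this eigenvalue equals both $\|\A\|^2$ and $\|\T\|$.
\end{theorem}
{\bf Proof} Put $A(\z)=\sum_kz_kA_k$, and let $\w=\w(\x,\y)$ have entries $w_k=\x^\top A_k\y$. The systems (\ref{sv}) and (\ref{me}) read
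\begin{align}
A(\z)\y&=\lambda\x, & A(\z)^\top\x&=\lambda\y, & \w&=\lambda\z; \label{S}\\
A(\w)\y&=\mu\x, & A(\w)^\top\x&=\mu\y. \label{M}
\end{align}
Any solution of (\ref{M}) with $|\x|=1$ has
\begin{equation}\label{mu}
\mu=\x^\top A(\w)\y=|\w|^2 .
\end{equation}

(a) The last equation of (\ref{S}) says that $\z=\w/\lambda$. The other two, multiplied by $\lambda$, are then exactly (\ref{M}) with $\mu=\lambda^2$. When they hold, $|\z|=1$ by (\ref{mu}).

(b) The functions maximized in $\|\A\|$ and $\|\T\|$ are $\z^\top\w$ and $|\w|^2$. Maximizing over $\z$ first gives $\|\A\|^2=\max|\w|^2=\|\T\|$, and by (\ref{mu}) no M-eigenvalue is larger. Now let $\x,\y,\z$ attain $\lambda=\|\A\|$. If a linear function $\langle\g,\cdot\rangle$ takes its maximum $\lambda$ over the unit sphere at $\uu$, then $\g=\lambda\uu$, by the equality case of the Cauchy--Schwarz inequality. Applied to $\x$, $\y$ and $\z$ in turn, this is (\ref{S}). Multiplying by $\lambda$ gives (\ref{M}) with $\mu=\|\A\|^2$, even if $\lambda=0$.
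\qed

The hypothesis $\lambda\ne0$ in (a), also made in \cite{QH19}, is necessary.

\medskip
{\bf Example 1} Let $\A\in\R^{2\times2\times2}$ have slices $A_1={\rm diag}(1,0)$ and $A_2={\rm diag}(0,1)$. For $\x=(1,0)^\top$ and $\y=(0,1)^\top$ we get $\w={\bf 0}$, so $0$ is an M-eigenvalue of $\T$. With $\lambda=0$, the system (\ref{sv}) says that $\x,\y,\z$ have pairwise disjoint supports. Three unit vectors in $\R^2$ cannot satisfy this, so $0$ is not a singular value of $\A$.
\qed

Since no order of the dimensions was assumed, we may permute the indices of $\A$.

\begin{corollary}
Theorem \ref{spec} also holds for the contractions of $\A$ on its first and second indices, with the roles of $\x,\y,\z$ permuted accordingly.
\end{corollary}

\section{Nuclear Norm}

In this section, $U_s$ and $V_s$ always denote $d_1\times d_2$ matrices of rank at most one, and $\cc_s$ denotes a vector in $\R^{d_3}$.

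\begin{definition}
The nuclear norms of $\A$ and $\T$ are the following infima over finite decompositions:
\begin{align*}
\|\A\|_*&=\inf\Big\{\sum_s|U_s|\,|\cc_s| : \A=\sum_sU_s\otimes\cc_s\Big\},\\
\|\T\|_*&=\inf\Big\{\sum_s|U_s|\,|V_s| : \T=\sum_sU_s\otimes V_s\Big\}.
\end{align*}
\end{definition}
Since $|\x\otimes\y|=|\x|\,|\y|$, these are the definitions of \cite{FL17,QH19}, with the scalar coefficients absorbed into the factors. The second part of the result is the following.

\begin{theorem}[Qi and Hu]\label{nuc}
For every $\A\in\R^{d_1\times d_2\times d_3}$, the contraction (\ref{T}) satisfies
\begin{equation}\label{main}
\|\A\|_*^2\ \ge\ \|\T\|_*\ \ge\ \frac1{d_3}\|\A\|_*^2 .
\end{equation}
\end{theorem}
{\bf Proof} If $\A=\sum_sU_s\otimes\cc_s$, then $\T=\sum_{s,t}\langle\cc_s,\cc_t\rangle\,U_s\otimes U_t$, so $\|\T\|_*\le(\sum_s|U_s|\,|\cc_s|)^2$. Taking the infimum gives the first inequality.

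For the second, take any decomposition $\T=\sum_{s=1}^rU_s\otimes U_{r+s}$, and put $N=\sum_{s=1}^r|U_s|\,|U_{r+s}|$. Drop zero terms and rescale each pair so that $|U_s|=|U_{r+s}|$. Then $\sum_{s=1}^{2r}|U_s|^2=2N$. For $X\in\R^{d_1\times d_2}$, let $L(X)\in\R^{2r}$ have entries $\langle U_s,X\rangle$. Pairing $\T$ with $X\otimes X$, we get, for each $k$,
\begin{equation}\label{key}
\langle A_k,X\rangle^2\le\sum_l\langle A_l,X\rangle^2
=\sum_{s=1}^r\langle U_s,X\rangle\langle U_{r+s},X\rangle\le\frac12|L(X)|^2 .
\end{equation}
Hence $L(X)\mapsto\langle A_k,X\rangle$ is a well-defined linear function on the range of $L$, of norm at most $1/\sqrt2$. It is the inner product with a vector $(c_{1k},\dots,c_{2r,k})$ in that range, and since $X$ is arbitrary,
$$A_k=\sum_{s=1}^{2r}c_{sk}U_s,\qquad \sum_{s=1}^{2r}c_{sk}^2\le\frac12 .$$
Thus $\A=\sum_{s=1}^{2r}U_s\otimes\cc_s$ with $\cc_s=(c_{s1},\dots,c_{sd_3})^\top$. By the Cauchy--Schwarz inequality,
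$$\|\A\|_*^2\le\Big(\sum_{s=1}^{2r}|U_s|^2\Big)\Big(\sum_{s=1}^{2r}|\cc_s|^2\Big)\le 2N\cdot\frac{d_3}2=d_3N .$$
Taking the infimum of $N$ completes the proof.
\qed

Each slice contributes at most $1/2$ to $\sum_s|\cc_s|^2$, and a zero slice contributes nothing. Together with orthogonal invariance, used as in \cite{JYZ17}, this gives a small refinement.

\begin{corollary}\label{rank}
If the slices of $\A$ span a space of dimension $m$, then $\|\A\|_*^2\le m\|\T\|_*$. This statement and Theorem \ref{nuc} also hold for the contractions on the first and second indices, with the corresponding slices, and with $d_1$ or $d_2$ in place of $d_3$.
\end{corollary}
{\bf Proof} Choose an orthogonal matrix $Q$ with columns ${\bf q}_1,\dots,{\bf q}_{d_3}$, the last $d_3-m$ of which lie in the kernel of $\z\mapsto\sum_kz_kA_k=A(\z)$. Replace the slices $A_k$ by $A({\bf q}_k)$. This leaves $\T$ unchanged. It also preserves $\|\A\|_*$, since it replaces $\cc_s$ by $Q^\top\cc_s$ in every decomposition. Only $m$ slices are now nonzero, so $\sum_s|\cc_s|^2\le m/2$ in the proof above. The last assertion follows by permuting the indices.
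\qed

The constant $m$ is the best possible for every $m$ with $1\le m\le\min\{d_1d_2,d_3\}$. To see this, note that pairing $\A$ with any of its decompositions gives
\begin{equation}\label{pair}
|\A|^2\le\|\A\|\,\|\A\|_* .
\end{equation}

{\bf Example 2} Let $A_1,\dots,A_m$ be distinct matrices, each with one entry $1$ and all other entries $0$, and let the remaining slices vanish. Then $\|\T\|_*\le m$ by (\ref{T}). For unit vectors $\x,\y$ we have $|\w|^2\le\sum_{i,j}x_i^2y_j^2=1$. So $\|\A\|\le1$, and $\|\A\|_*\ge m$ by (\ref{pair}). Therefore $m^2\le\|\A\|_*^2\le m\|\T\|_*\le m^2$, and equality holds throughout.
\qed

\section{Final Remarks}

In \cite{QH19}, the tensor $\T$ is called biquadratic, a term which there includes the symmetry $t_{ijpq}=t_{pjiq}$. The tensor (\ref{T}) always satisfies $t_{ijpq}=t_{pqij}$, but it may lack that further symmetry. Our proofs do not use it, so both theorems hold for the tensor exactly as it is constructed in \cite{QH19}.

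One might try to restore the symmetry by passing to the tensor $\widehat\T$ with entries $(t_{ijpq}+t_{pjiq})/2$. This changes neither (\ref{me}) nor $\|\T\|$, so Theorem \ref{spec} holds for $\widehat\T$ too. The second inequality of (\ref{main}), however, can then fail. Take
$$A_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Here $t_{1122}=1$ and $t_{2112}=-1$. Since $|\w|=|\x|\,|\y|$, we have $\|\A\|=1$, and $\|\A\|_*\ge4$ by (\ref{pair}). The entries of $\widehat\T$ are $\delta_{ip}\delta_{jq}$, so $\|\widehat\T\|_*\le4<8\le\|\A\|_*^2/2$.

Finally, the proof of Theorem \ref{nuc} is constructive. Given a decomposition of $\T$, the coefficients $c_{sk}$ are the minimum norm solutions of the $d_3$ linear systems $\sum_sc_{sk}U_s=A_k$. Thus any decomposition certifying $\|\T\|_*\le N$ yields, by least squares alone, a decomposition certifying $\|\A\|_*\le\sqrt{d_3N}$, with at most twice as many terms.

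\begin{thebibliography}{99}

\bibitem{DDV00} L. De Lathauwer, B. De Moor and J. Vandewalle, ``On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors'', {\sl SIAM J. Matrix Analysis and Applications \bf 21} (2000) 1324--1342.

\bibitem{Do66} R.G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space'', {\sl Proceedings of the American Mathematical Society \bf 17} (1966) 413--415.

\bibitem{FL17} S. Friedland and L.H. Lim, ``Nuclear norm of higher-order tensors'', {\sl Mathematics of Computation \bf 87} (2018) 1255--1281.

\bibitem{JYZ17} B. Jiang, F. Yang and S. Zhang, ``Tensor and its Tucker core: The invariance relationships'', {\sl Numerical Linear Algebra with Applications \bf 24} (2017) e2086.

\bibitem{JHK08} E. Jung, M.R. Hwang, H. Kim, M.S. Kim, D. Park, J.W. Son and S. Tamaryan, ``Reduced state uniquely defines Groverian measure of original pure state'', arXiv:0709.4292, 2007.

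\bibitem{Lim05} L.H. Lim, ``Singular values and eigenvalues of tensors: a variational approach'', {\sl 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing} (2005) 129--132.

\bibitem{QDH09} L. Qi, H.H. Dai and D. Han, ``Conditions for strong ellipticity and M-eigenvalues'', {\sl Frontiers of Mathematics in China \bf 4} (2009) 349--364.

\bibitem{QH19} L. Qi and S. Hu, ``Spectral norm and nuclear norm of a third order tensor'', arXiv:1909.01529, 2019.

\bibitem{QHX22} L. Qi, S. Hu and Y. Xu, ``Spectral norm and nuclear norm of a third order tensor'', {\sl Journal of Industrial and Management Optimization \bf 18} (2022) 1101--1113.

\bibitem{QHZC19} L. Qi, S. Hu, X. Zhang and Y. Chen, ``Tensor norm, cubic power and Gelfand limit'', arXiv:1909.10942, 2019.

\bibitem{YZ16} M. Yuan and C.H. Zhang, ``On tensor completion via nuclear norm minimization'', {\sl Foundations of Computational Mathematics \bf 16} (2016) 1031--1068.

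\end{thebibliography}

\end{document}
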